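# Evolutionary Algorithms and Weighted Matroid Intersection: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Reichel and Skutella proved that (1+1) EA, guided by a rank-based penalty function, finds a $1/p$-approximation of a maximum weight common independent set of $p$ matroids in $O(|E|^{p+2}(\log r+\log w_{\max}))$ expected generations. Here $E$ is the ground set, $r$ is the smallest rank, and the weights are non-negative integers with maximum $w_{\max}\ge 1$. We give a short, self-contained proof that rests on the matroid axioms and one telescoping sum. It needs no circuits, no exchange graph and no matching theorem. It also lowers the exponent from $p+2$ to $p+1$, for every initial search point.

**Key words** evolutionary algorithms, matroids, weighted matroid intersection, runtime analysis

## 1 Introduction

**Motivation.** Bipartite matchings, branchings and many other structures are the common independent sets of a few matroids. A runtime bound for matroid intersection therefore describes the behavior of a search heuristic on many problems at once. The main result of Reichel and Skutella [11, Theorem 6] is such a bound. For non-negative integer weights and the fitness function recalled in Section 3, (1+1) EA reaches a $\frac12$-approximation for two matroids in $O(|E|^4(\log r+\log w_{\max}))$ expected generations. Their Theorem 7 extends this to $p$ matroids, with ratio $1/p$ and exponent $p+2$.

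We prove both theorems by one argument, for the same algorithm, fitness function and ratio, and with exponent $p+1$. Table 1 compares the two proofs.

| | Reichel and Skutella [11] | this article |
|---|---|---|
| finding improving flips | fundamental circuits, exchange graph, Hall's theorem | augmentation axiom |
| infeasible search points | separate phase with its own probability estimate | telescoping sum |
| feasible search points | multiplicative decrease over a sequence of good steps | the same telescoping sum |
| expected number of generations | $O(\lvert E\rvert^{p+2}(\log r+\log w_{\max}))$ | $O(\lvert E\rvert^{p+1}(\log r+\log w_{\max}))$ |

**Table 1** Two analyses of the time until (1+1) EA finds a $1/p$-approximation for $p$ matroids with non-negative integer weights.

**Earlier Proofs.** The argument of [11] inserts an element of an optimal solution into the current set and removes at most one element for each matroid. To bound the removed weight, it uses Hall's theorem to arrange that, within each matroid, different insertions remove different elements.

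The shortest alternative that we know combines two later tools. One is the analysis of the same flips by Lee, Mirrokni, Nagarajan and Sviridenko [7, Lemma 2], whose proof they attribute to Vondrák. The other is the multiplicative drift theorem of Doerr, Johannsen and Winzen [2]. This combination would also give the exponent $p+1$, although we have not seen that bound stated. It still depends on the matching, which enters as an exchange map [7, Theorem 1], a form of Brualdi's bijective exchange theorem [1].

**Our Approach.** The matching is unnecessary. Several insertions may remove the same element, provided that the total removed weight is small. Among any $k$ independent elements, one can be added to the $k-1$ heaviest elements of the current set. Inserting it therefore costs at most the $k$-th largest weight, and these costs add up to at most the weight of the current set. This observation (Proposition 2) replaces the exchange theorem.

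**More Results from the Literature.** Augmenting the $k-1$ heaviest elements is the classical step in the analysis of the greedy algorithm, going back to Rado [10] and Gale [4]. The link between cheapest exchanges and the span of the heavy elements is also well known; see, e.g., Garg, Jordan and Svensson [5, Section 3.2]. The statement of Proposition 2 follows from Brualdi's theorem and is not new. Charging arguments of this kind are commonly based on that theorem, recently in [8].

The telescoping sum is the additive drift argument of He and Yao [6], and our harmonic potential is a discrete version of the logarithmic one in [2]. Adding up the gains of all exchanges follows the work of Neumann and Wegener [9] on spanning trees. Friedrich and Neumann [3] study (1+1) EA for submodular objectives under matroid constraints. None of the cited results is assumed below.

## 2 Preliminaries

Let $E$ be a set of $n\ge2$ elements. (For $n=1$, both search points are seen within one generation.) We identify bitstrings with subsets of $E$, and write $X+a$ for $X\cup\{a\}$ and $X-a$ for $X\setminus\{a\}$.

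To maximize a fitness function $f:2^E\to\mathbb R$, (1+1) EA produces search points $X_0,X_1,\dots$ as follows. The offspring $Y$ of $X_t$ arises by flipping every bit independently with probability $1/n$. If $f(Y)\ge f(X_t)$, then $X_{t+1}:=Y$, and otherwise $X_{t+1}:=X_t$. The point $X_0$ is uniformly random in [11], but may be arbitrary here. A given set at Hamming distance $k\ge1$ from $X_t$ is the offspring with probability

$$n^{-k}(1-1/n)^{n-k}\ \ge\ \frac1{e\,n^{k}}. \tag{1}$$

**Proposition 1** *Let $Z(X)$ be a non-increasing function of $f(X)$ with values in an interval of length $L$. Let $S$ be a family of search points such that, from each $X\in S$, one generation lowers $Z$ by at least $\delta>0$ in expectation. Then the expected number of times $t$ with $X_t\in S$ is at most $L/\delta$.*

*Proof* Since $Z(X_t)$ never increases, $\delta\Pr(X_t\in S)\le \mathbb E[Z(X_t)-Z(X_{t+1})]$ for every $t$. Each partial sum of the right-hand sides telescopes to at most $L$. □

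**Definition 1** *A* matroid *on $E$ is given by a non-empty family of subsets of $E$, called* independent, *such that*

*(i) subsets of independent sets are independent, and*

*(ii) if $I$ and $J$ are independent and $|I|<|J|$, then $I+a$ is independent for some $a\in J\setminus I$.*

The *rank* of $X\subseteq E$ is the largest size of an independent subset of $X$.

## 3 Weighted Matroid Intersection

Let $M_1,\dots,M_p$, $p\ge1$, be matroids on $E$ with rank functions $r_1,\dots,r_p$, and let $r:=\min_i r_i(E)$. Each element has a non-negative integer weight, the largest being $w_{\max}\ge1$, and $w(X)$ denotes the total weight of $X$.

A set is *feasible* if it is independent in all $p$ matroids. Fix a feasible set $OPT$ of maximum weight $w_{OPT}$. A *$1/p$-approximation* is a feasible set of weight at least $w_{OPT}/p$. The fitness function of [11] is

$$f(X):=w(X)-n\,w_{\max}\,\Phi(X),\qquad \Phi(X):=\sum_{i=1}^p\bigl(|X|-r_i(X)\bigr).$$

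In particular, $f(X)=w(X)$ if $X$ is feasible.

We first bound the cost of making room for new elements in a single matroid.

**Proposition 2** *Let $X$ and $A$ be independent in a matroid. There are sets $D(a)\subseteq X$, $a\in A$, of at most one element each, such that $a\notin X\setminus D(a)$, the set $(X\setminus D(a))+a$ is independent, and*

$$\sum_{a\in A}w(D(a))\le w(X).$$

*Proof* Let $w_1\ge w_2\ge\cdots$ be the weights of the elements of $X$, followed by zeros. Suppose that $k:=|A|\ge1$. Let $P$ consist of the $k-1$ heaviest elements of $X$, or of all of $X$ if there are fewer.

Since $|P|<|A|$, the set $P+a$ is independent for some $a\in A\setminus P$. Augment it from $X$ as long as it has fewer than $|X|$ elements, and call the result $I$. Then $P\subseteq I-a\subseteq X$ and $|I-a|\ge|X|-1$. Hence $D(a):=X\setminus(I-a)$ has at most one element, and $X\setminus D(a)=I-a$. As $D(a)$ avoids $P$, its weight is at most $w_k$.

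Now repeat with $A-a$ and the same $X$, until $A$ is exhausted. The total weight is at most $w_k+w_{k-1}+\dots+w_1\le w(X)$. □

Making room in all $p$ matroids gives the flips that we need.

**Proposition 3** *Let $X$ be feasible. There are feasible sets $Y_a\subseteq X+a$, $a\in OPT$, with $|X\setminus Y_a|\le p$ and*

$$\sum_{a\in OPT}\bigl(w(Y_a)-w(X)\bigr)\ \ge\ w_{OPT}-p\,w(X).$$

*Proof* Apply Proposition 2 in $M_i$ with $A=OPT$ to obtain sets $D_i(a)$, and put

$$Y_a:=\Bigl(X\setminus\bigcup_{i=1}^p D_i(a)\Bigr)+a.$$

For each $i$, this is a subset of $(X\setminus D_i(a))+a$ and thus independent in $M_i$. Since $a\notin X\setminus D_i(a)$, we have $w(Y_a)-w(X)\ge w(a)-\sum_i w(D_i(a))$. Summing over $a$ gives the claim. □

The following theorem contains Theorems 6 and 7 of [11]. As usual, logarithms inside $O(\cdot)$ are taken to be at least 1.

**Theorem 1** *Consider $p\ge1$ matroids on $n\ge2$ elements with non-negative integer weights, not all zero. From any initial search point, (1+1) EA with fitness function $f$ reaches a $1/p$-approximation within an expected number of generations that is at most*

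$$e\,n^{p+1}\bigl(4+\ln(1+w_{OPT})\bigr)=O\bigl(n^{p+1}(\log r+\log w_{\max})\bigr).$$

*Proof* Until then, every search point is either infeasible, or feasible but too light. We count the generations of each kind with Proposition 1.

*Infeasible search points.* Let $X$ be dependent in $M_i$, and delete an element outside a largest $M_i$-independent subset of $X$. This lowers the $i$-th summand of $\Phi$ by one. It raises no summand, since each rank drops by at most one. So $f$ grows by at least $(n-1)w_{\max}$.

By (1), the function $Z:=-f$ thus has expected decrease at least $(n-1)w_{\max}/(en)\ge w_{\max}/(2e)$ at $X$. Since $-pn^2w_{\max}\le f\le n\,w_{\max}$, the expected number of generations of this kind is at most

$$2en(pn+1)\ \le\ 3e\,p\,n^2\ \le\ 3e\,n^{p+1}.$$

*Feasible search points.* Let the gap $g(X)\in\{0,\dots,w_{OPT}\}$ be the integer $w_{OPT}-p\,f(X)$, clipped to this range. Put

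$$Z(X):=\sum_{j=1}^{g(X)}\frac1j,\qquad\text{so that}\quad 0\le Z\le 1+\ln(1+w_{OPT}).$$

Let $X$ be feasible but too light, so that $g(X)=w_{OPT}-p\,w(X)>0$. Keep only those sets $Y_a$ of Proposition 3 that are heavier than $X$. They satisfy $Y_a\setminus X=\{a\}$ and hence are distinct. Each of them differs from $X$ in at most $p+1$ bits, so by (1) it becomes the next search point with probability at least $\delta:=1/(en^{p+1})$. Summing over these sets, we have

$$\sum_a\bigl(g(X)-g(Y_a)\bigr)\ \ge\ g(X).$$

Indeed, all terms are non-negative, so this is clear if some $g(Y_a)$ is zero. Otherwise each term equals $p\,(w(Y_a)-w(X))$, and Proposition 3 applies.

Every summand of $Z(X)$ is at least $1/g(X)$, and no accepted offspring raises $Z$. The expected decrease of $Z$ is therefore at least

$$\delta\sum_a\frac{g(X)-g(Y_a)}{g(X)}\ \ge\ \delta .$$

So the expected number of generations of this kind is at most $en^{p+1}(1+\ln(1+w_{OPT}))$.

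Adding the two counts gives the bound, and $w_{OPT}\le r\,w_{\max}$ gives its asymptotic form. □

The mutation operator enters the proof only through (1) with $k\le p+1$. For $n\ge p+1$, consider the local search that picks $k\in\{1,\dots,p+1\}$ uniformly and then flips a uniformly random set of $k$ bits. It produces a given set at distance $k\le p+1$ with probability at least $1/((p+1)n^k)$. Theorem 1 therefore holds for it with the factor $e$ replaced by $p+1$. For $p=2$ this is the algorithm RLS3 of [11].

For fixed $p$, the exponent $p+1$ cannot be lowered in a bound for (1+1) EA that covers all initial search points. To see this, let $X=\{x_1,\dots,x_p\}$ consist of elements of weight 1 and $A=\{a_1,\dots,a_p\}$ of elements of weight $p+1$, and add $n-2p$ further elements of weight 1. Call a set independent in $M_i$ if it lies in $X\cup A$ and contains none of the disjoint pairs $\{x_j,a_{j+i}\}$, with indices modulo $p$. These are partition matroids of rank $p$.

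The feasible sets are the subsets of $X$ and the subsets of $A$, so $w(X)=p<w_{OPT}/p$. Infeasible sets have fitness at most 0. To leave $X$, the algorithm must therefore flip all bits of $X$ and at least one bit of $A$, which takes at least $n^{p+1}/p$ generations in expectation. We make no claim about a lower bound for a random initial point.

## 4 Conclusion

The $1/p$-approximation theorem of Reichel and Skutella requires only a bound on the total weight displaced by the elements of an optimal solution. The augmentation axiom gives this bound directly once the current solution is sorted by weight. A telescoping sum then turns it into a runtime estimate, which is smaller than the original one by a factor of $|E|$.
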